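# Cover Times and the High-Probability Transient Time of Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

On strongly convex costs, Decentralized SGD (DSGD) attains the centralized rate with high probability (HP) after a transient time. The known guarantee is an upper bound on the error averaged over users, and it describes the network only by its spectral gap. We determine how far it can be improved, both for the average and for all users simultaneously.

First, for every doubly stochastic network and every confidence level, we give dimension-free upper and lower bounds that match up to the condition number $\kappa$. Second, we evaluate them on undirected networks. When the costs share a minimizer, the error of the worst user is the centralized error with $\log(1/\delta)$ replaced by the number of random walks of mean length $T$ needed to visit every user with probability $1-\delta$. Beyond the mixing time, the transient time is therefore $t_{\rm hit}+t_{\rm cov}/\log(1/\delta)$, where $t_{\rm hit}$ and $t_{\rm cov}$ are the hitting and cover times. Third, we show that no deterministic step-size schedule shortens this time. Finally, for the usual schedule and a shared minimizer, a non-quadratic example gives the exact dependence on $\kappa$.

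## 1 Introduction

In decentralized learning, $n$ users minimize the average of their costs by taking stochastic gradient steps and averaging with their neighbours. Its main benefit is linear speed-up. For $\mu$-strongly convex costs and noise level $\sigma$, the squared distance to the minimizer after $T$ iterations is eventually of order

$$
r(T)=\frac{\sigma^2\log(1/\delta)}{\mu^2nT}\tag{1}
$$

with probability $1-\delta$, as if one machine had all the samples. The time from which this holds is called the transient time.

Armacki and Sayed (2025) proved such a guarantee for DSGD under sub-Gaussian noise. They bound the error averaged over users and deduce a transient time of order $\max\{n/(1-\lambda),1/(1-\lambda)^2\}$, where $1-\lambda$ is the spectral gap. They note that this is below the time $n/(1-\lambda)^2$ known for the mean-squared error (MSE).

Their result suggests two questions. What is the true HP transient time of a given network? And since an HP bound is meant to certify a single run, in which each user keeps its own model, when can all $n$ models be certified together?

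### 1.1 Literature Review

**Decentralized HP Convergence.** The closest work is Armacki and Sayed (2025). It has been extended to gradient tracking and to heavy-tailed noise by Armacki et al. (2026a,b). These works give upper bounds in terms of the spectral gap.

**Decentralized MSE Convergence.** Koloskova et al. (2020) give general rates for DSGD. Pu et al. (2022) show that the transient time $n/(1-\lambda)^2$ is attained under a $1/t$ schedule, and Alghunaim et al. (2026) prove spectral lower bounds for gradient tracking.

Several works go beyond the spectral gap. Vogels et al. (2022) introduce an effective number of neighbours that depends on the time scale. Takezawa et al. (2026) bound the noise term using all eigenvalues of the weight matrix. Versini et al. (2026) expand the stationary bias and variance for a small constant step-size. For linear consensus with noise, Jadbabaie and Olshevsky (2019) express the mean-squared disagreement through hitting times and Kemeny's constant. These results concern expectations and do not determine the quantiles of the largest error in the network.

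**Cover Times.** Ding et al. (2012) showed that the maximum of the Gaussian free field determines the cover time up to constants. We use their theorem, the isomorphism of Eisenbaum et al. (2000), and the stochastic domination of Lupu (2016) and Zhai (2018). Representing many walks as excursions from an added vertex is a known device, used for example by Hermon and Sousi (2021) and Rivera et al. (2023).

### 1.2 Contributions

We characterize the worst-case HP error of DSGD, up to a factor $\kappa$, for each network, noise profile and heterogeneity profile (Theorem 3.4). The resulting obstruction to linear speed-up applies to every deterministic schedule (Theorem 3.5).

On undirected networks we identify the error of the worst user with a random-walk covering problem (Theorem 3.6), which gives the transient time (Corollary 3.7). Theorem 3.8 removes the factor $\kappa$ between the bounds when the costs share a minimizer.

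It follows that the transient time of Armacki and Sayed cannot be improved as a function of $n$ and $\lambda$, and that it fails in general for all users at once. On specific networks such as tori, it can be improved polynomially even for all users at once. To our knowledge, these are the first matching HP bounds for the worst user of DSGD, and the first link between its transient time and cover times.

**Novelty.** The lower bound for arbitrary schedules must allow bursts of large steps separated by pure averaging. Lemma 3.3 handles this by adding up time shifts of the error, which turns any schedule into a constant one. The upper bound cannot use a union bound over users, since that loses a factor $\log n$ on some networks. Lemma 3.2 instead compares the whole noise field with a scalar Gaussian field. The example behind Theorem 3.8 converts disagreement in one coordinate into a common drift in another.

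**Paper Organization.** Section 2 describes the method and Section 3 states the results. Section 4 outlines the proofs, Section 5 gives examples, and Section 6 concludes. Complete proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $J=\mathbf 1\mathbf 1^\top/n$. Bold letters denote $n\times d$ matrices with one row per user. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Under assumption (A4) below, they may depend on $w_0$ and on nothing else. Throughout, $0<\delta\le e^{-2}$, $\ell=\log(1/\delta)$ and $p\in\{2,\infty\}$.

## 2 Problem Setup and DSGD

The users minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$, where $n\ge2$. Starting from a common deterministic point $x^1$, DSGD performs the updates

$$
x_i^{t+1}=\sum_jw_{ij}\Big(x_j^t-\alpha_t\big(\nabla f_j(x_j^t)+z_j^t\big)\Big).\tag{2}
$$

Here $W=(w_{ij})$ is the weight matrix, $z_j^t$ is the gradient noise, and $\alpha_t\ge0$ is a deterministic schedule.

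Let $x^\star$ minimize $f$ and let $\mathbf e^t$ have rows $x_i^t-x^\star$. We measure the average user and the worst user by

$$
|\mathbf e|_2^2=\frac1n\sum_i\|e_i\|^2,\qquad |\mathbf e|_\infty=\max_i\|e_i\|.
$$

The same notation applies to vectors in $\mathbb R^n$. We also use the quantile and the moment norm

$$
Q_\delta(X)=\inf\{x:\mathbb P(X>x)\le\delta\},\qquad \|\mathbf e\|_{p,\ell}=\big(\mathbb E|\mathbf e|_p^{2\ell}\big)^{1/(2\ell)}.
$$

Markov's inequality gives $Q_\delta(|\mathbf e|_p^2)\le e\|\mathbf e\|_{p,\ell}^2$.

## 3 Main Results

### 3.1 Preliminaries

**(A1)** The matrix $W$ is doubly stochastic.

**(A2)** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$.

**(A3)** Order the vectors $z_i^t$ by time and then by user. Conditionally on its predecessors, $z_i^t$ has mean zero and satisfies $\mathbb E\exp(\|z_i^t\|^2/\sigma_i^2)\le e$, where $\sigma_i>0$.

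The assumptions of Theorem 3.7 of Armacki and Sayed imply (A1)–(A3). All our hard instances have independent Gaussian noise and meet their assumptions on costs and noise. By (A1), multiplication by $W$ does not increase $|\cdot|_p$. By (A2), the gap $f(x)-f(x^\star)$ lies between $\frac\mu2\|x-x^\star\|^2$ and $\frac L2\|x-x^\star\|^2$. Our bounds therefore transfer to optimality gaps up to a factor $\kappa=L/\mu$.

Let $\sigma^2=\frac1n\sum_i\sigma_i^2$ and $D={\rm diag}(\sigma_i)$. Let $\mathbf b$ have rows $b_i=\nabla f_i(x^\star)$, which sum to zero. Fix the schedule, $W,d,\mu,L,D,\mathbf b$ and a radius $R\ge0$. The **worst-case error** is

$$
\mathcal E_p(t)=\sup Q_\delta\big(|\mathbf e^t|_p^2\big),
$$

where the supremum is over all instances with these parameters and $\|x^1-x^\star\|\le R$.

The upper bounds rest on one deterministic and one probabilistic comparison.

**Lemma 3.1.** *Let (A2) hold and $0\le\alpha\le1/(2L)$. For $x,y\in\mathbb R^d$ and $g=\nabla f_i(x^\star+x)-b_i$,*

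$$
\|x-\alpha g-(1-\alpha\mu)y\|^2\le(1-\alpha\mu)^2\|x-y\|^2+\alpha L\|y\|^2.
$$

**Lemma 3.2.** *Let $z_1,\dots,z_N\in\mathbb R^d$ be martingale differences that conditionally satisfy $\mathbb Ee^{\|z_k\|^2}\le e$. For deterministic $m_k\in\mathbb R^n$, put $\mathbf y=\sum_km_kz_k^\top$ and $\Sigma=\sum_km_km_k^\top\neq0$. If $\eta\sim\mathcal N(0,\Sigma)$, then*

$$
\mathbb E\exp\Big(\frac{\|\mathbf y\|_F^2}{12\|\Sigma\|}\Big)\le\exp\Big(\frac{{\rm tr}\,\Sigma}{6\|\Sigma\|}\Big),\qquad \|\mathbf y\|_{p,\ell}\lesssim\|\eta\|_{p,\ell}.\tag{3}
$$

For a single row, dimension-free bounds of this type are classical (Pinelis, 1994). That case already removes the factor $\log d$ from the bound of Armacki and Sayed.

### 3.2 General Networks

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. Define

$$
\eta_T=\sum_{k=1}^TW^kD\xi_k,\qquad \beta_p(T)=\max_{j\le T}\Big|\sum_{k=1}^jW^k\mathbf b\Big|_p,\qquad \Phi_p(T)=\Big(\frac{\|\eta_T\|_{p,\ell}+\beta_p(T)}{\mu T}\Big)^2.
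$$

Thus $\eta_T$ and $\beta_p(T)$ measure the noise and the heterogeneity that the network accumulates in $T$ rounds.

Fix a unit vector $\nu\in\mathbb R^d$. The **quadratic instance** is

$$
f_i(x)=\frac\mu2\|x\|^2+\langle b_i,x\rangle,\qquad z_i^t=\frac{\sigma_i}2(\xi_t)_i\,\nu,\qquad x^1=R\nu.\tag{4}
$$

It has $x^\star=0$, and it satisfies (A3) because $\mathbb Ee^{g^2/4}=\sqrt2$ for a standard Gaussian $g$. On this instance, every schedule has error of order at least $\Phi_p$ somewhere in any window in which its steps add up to $1/(2\mu)$.

**Lemma 3.3.** *Let (A1) hold and let the schedule satisfy $\mu\sum_{t=T}^{T+M-1}\alpha_t\ge1/2$. Then, on instance (4),*

$$
\max_{T\le t\le T+M}Q_\delta\big(|\mathbf e^t|_p^2\big)\gtrsim\Phi_p(M).
$$

We call $\alpha_t=6/(\mu(t+t_0))$, with an integer $t_0\ge12\kappa$, the **standard schedule**. It has the form used by Armacki and Sayed, but $t_0$ need not depend on the noise or the network.

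**Theorem 3.4.** *Let (A1)–(A3) hold and use the standard schedule. For every $T\ge1$,*

$$
\mathcal E_p(T)\lesssim\kappa\,\Phi_p(T)+R^2(t_0/T)^{12}.
$$

*For every $T\ge t_0$,*

$$
\max_{T\le t\le2T}\mathcal E_p(t)\gtrsim\Phi_p(T)+R^2(t_0/T)^{12}.
$$

*If $\mathbf b=0$, the lower bound holds for $\mathcal E_p(T)$ itself.*

We have $\Phi_p(t)\le4\Phi_p(T)$ for $t\ge T$, so the bounds match up to $\kappa$. The standard schedule thus attains the rate (1) once $\Phi_p\lesssim r$ and the initialization is forgotten. The next theorem shows that every schedule needs $\Phi_p\lesssim r$.

**Theorem 3.5.** *There is a universal constant $C$ with the following property. Let (A1)–(A3) hold, $K\ge1$ and $R^2\ge4Kr(T)$. If some schedule satisfies $\mathcal E_p(t)\le Kr(t)$ for all $t\in[T,CKT]$, then*

$$
\Phi_p(T)\lesssim K^3\,r(T).
$$

The schedule may be non-monotone, may contain zero steps, and may depend on $W$, $\delta$ and all other parameters. The condition on $R$ only says that the initial point does not already meet the target.

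### 3.3 Undirected Networks

**(A4)** The matrix $W$ is symmetric and irreducible, $w_{ii}\ge w_0>0$, and $\sigma_i=\sigma$ for all $i$.

Lazy weights have $w_0=1/2$. Metropolis weights on a graph of maximum degree $\Delta$ have $w_0=1/(\Delta+1)$.

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $W$, and let $Z=(I-W)^\dagger$. We use four parameters of the random walk with transition matrix $W$ (Levin and Peres, 2017).

- The mixing time $t_{\rm mix}$ is the least $k$ with $\max_i\sum_j|(W^k-J)_{ij}|\le1/2$.
- Kemeny's constant $t_{\rm av}={\rm tr}\,Z$ is the expected time to reach a uniformly chosen user.
- The hitting time $t_{\rm hit}\ge t_{\rm av}$ is the largest expected time to go from one user to another.
- The cover time $t_{\rm cov}$ is the expected time to visit all users, from the worst start.

Now release a Poisson number of independent walkers, with mean $k$. Each starts at a uniformly chosen user. At every step it stops with probability $1/(T+1)$ and otherwise moves according to $W$, so it makes $T$ moves on average. Define

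$$
N_\delta(T)=\inf\{k:\text{ every user is visited with probability at least }1-\delta\}.
$$

Finally, put

$$
T_\infty=t_{\rm hit}+\frac1\ell\Big(t_{\rm cov}+\frac{n|WZ\mathbf b|_\infty^2}{\sigma^2}\Big),\qquad T_2=\frac1\ell\Big(t_{\rm av}+\frac{n|WZ\mathbf b|_2^2}{\sigma^2}\Big).
$$

**Theorem 3.6.** *Let (A1) and (A4) hold. For every $T\ge1$,*

$$
\Phi_\infty(T)\asymp\frac{\sigma^2N_\delta(T)}{\mu^2nT}+\frac{\beta_\infty(T)^2}{\mu^2T^2},\tag{5}
$$

$$
\Phi_2(T)\asymp\frac{\sigma^2}{\mu^2nT}\Big(\ell+\sum_{j\ge2}\frac1{1+T(1-\lambda_j)}\Big)+\frac{\beta_2(T)^2}{\mu^2T^2}.\tag{6}
$$

*Moreover, $\Phi_p(T)\lesssim r(T)(1+T_p/T)$, and the reverse inequality holds for $T\ge2t_{\rm mix}$.*

**Corollary 3.7.** *Let (A1)–(A4) hold.*

1. *The standard schedule satisfies $\mathcal E_p(t)\lesssim\kappa r(t)+R^2(t_0/t)^{12}$ for all $t\ge T_p$.*
2. *Let $K\ge1$ and $R^2\ge4Kr(T)$. If any schedule satisfies $\mathcal E_p(t)\le Kr(t)$ for all $t\ge T$, then $\max\{T,t_{\rm mix}\}\gtrsim T_p/K^3$.*

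*Linear speed-up and covering.* Let $\mathbf b=0$ and let $\kappa$ be bounded. By (5), all users have linear speed-up at time $T$ exactly when $O(\log(1/\delta))$ walks of mean length $T$ cover the network with probability $1-\delta$. This criterion also applies before the mixing time.

*Effect of the confidence level.* With $\mathbf b=0$ and constant $\delta$, we have $T_\infty\asymp t_{\rm cov}$. As $\delta$ decreases, $T_\infty$ falls to $t_{\rm hit}$ and stays there. Higher confidence can therefore shorten the transient, because the centralized error grows with $\ell$ faster than the network term does.

*Comparison with Armacki and Sayed (2025).* Take $W=\lambda I+(1-\lambda)J$ with $\lambda\ge1/2$, constant $\delta$ and large $n$. Then $t_{\rm mix}\asymp1/(1-\lambda)$ and

$$
T_2\asymp\frac n{1-\lambda}+\frac{\sum_i\|b_i\|^2}{\sigma^2(1-\lambda)^2}.
$$

Their calculation treats $\sum_i\|b_i\|^2$ as a constant. Under that normalization, their transient time is optimal over all schedules. If each $\|b_i\|$ is constant instead, the answer is $n/(1-\lambda)^2$, as for the MSE. The difference between the two published times thus comes from the normalization of heterogeneity. On the same network $t_{\rm cov}\asymp n\log n/(1-\lambda)$, so their transient time does not extend to all users.

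We now close the gap in $\kappa$.

**Theorem 3.8.** *Let (A1)–(A4) hold, with $\mathbf b=0$ and $d\ge2$. Use the standard schedule with $t_0\ge150\kappa t_{\rm mix}$. For every $T\ge t_0$,*

$$
\mathcal E_\infty(T)\asymp\frac{\sigma^2}{\mu^2n}\left(\frac{\log(1/\delta)}T+\frac{t_{\rm cov}+t_{\rm hit}\log(1/\delta)+\kappa t_{\rm av}}{T^2}\right)+R^2\Big(\frac{t_0}T\Big)^{12}.\tag{7}
$$

*Effect of conditioning.* The condition number multiplies only Kemeny's constant, the smallest of the three times in (7). The requirement on $t_0$ is within a factor $O(\log n)$ of $\kappa/(1-\lambda)$, where $\lambda=\|W-J\|$.

## 4 Proof Outlines and Discussion

*Proof sketch of Theorems 3.4 and 3.5.* As is common in stochastic approximation (Polyak and Juditsky, 1992), we compare the iterates with a linear recursion driven by the same noise. Lemma 3.1 controls the difference, and Lemma 3.2 reduces the linear recursion to $\eta_T$. For the lower bound, a schedule that maintains the centralized rate must forget old noise. Its steps must therefore have a large enough sum in a window of length $O(KT)$, and Lemma 3.3 applies.

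*Proof sketch of Theorem 3.6.* The field $\eta_T/\sigma$ is comparable to a Gaussian field with covariance $(I-W+I/T)^{-1}$. This is the free field of the network with one extra vertex joined to every user. Excursions from that vertex are the walkers defining $N_\delta(T)$. Isomorphism theorems then relate a large coordinate of the field to an unvisited user.

*Proof sketch of Theorem 3.8.* We treat the network-average noise separately, so that Lemma 3.1 multiplies only the average disagreement by $\kappa$. For the matching example, noise enters a strongly curved coordinate. Its positive fluctuations push a weakly curved coordinate in the same direction at every user, and averaging cannot cancel this drift.

*On the scope of the lower bound.* Theorem 3.5 asks for accuracy over a range of times, as the notion of transient time does. For one horizon known in advance, the users could stop taking gradient steps halfway and only average, which contracts their disagreement geometrically. Our lower bounds concern the iterates of (2). They do not cover randomized schedules or iterate averaging.

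## 5 Examples

Let $W=I-\mathcal L/(2\Delta)$, where $\mathcal L$ is the Laplacian of a graph of bounded degree $\Delta$, and let $\mathbf b=0$. The table lists orders of magnitude. At constant confidence, $t_{\rm av}$ is the transient time of the average and $t_{\rm cov}$ is that of all users.

| Network | Earlier bound $n/(1-\lambda)$ | $t_{\rm av}$ | $t_{\rm hit}$ | $t_{\rm cov}$ |
|---|---|---|---|---|
| Expander | $n$ | $n$ | $n$ | $n\log n$ |
| 3D torus | $n^{5/3}$ | $n$ | $n$ | $n\log n$ |
| 2D torus | $n^2$ | $n\log n$ | $n\log n$ | $n\log^2n$ |
| Ring | $n^3$ | $n^2$ | $n^2$ | $n^2$ |
| Expander with an attached path of length $\sqrt n$ | $n^2$ | $n$ | $n^{3/2}$ | $n^{3/2}$ |

The first four rows use standard estimates (Levin and Peres, 2017). The last follows from Proposition B.4, since effective resistances are bounded within the expander and the free field along the path is a Gaussian random walk. It shows that the average can reach linear speed-up polynomially earlier than the worst user. The ring shows that the union-bound estimate $t_{\rm hit}\log n$ can be loose.

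On the ring, and for the average in the last row, $t_{\rm mix}$ is too large for part 2 of Corollary 3.7 to be informative. There the lower bound follows from Theorem 3.5 and (6). The sum in (6) is $\gtrsim n/T$ on every graph, and $\gtrsim n/\sqrt T$ on the ring for $T\le n^2$.

## 6 Conclusion

For strongly convex costs with a shared minimizer, certifying every model in a run of DSGD is equivalent to covering the network with random walks. This gives the HP transient time of each undirected network, and no deterministic schedule improves it. The exact dependence on $\kappa$ remains open for $\mathbf b\ne0$ and for times below $\kappa t_{\rm mix}$. We have not treated non-convex costs.

## References

Alghunaim, S. A., Cai, H., and Sayed, A. H. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

Armacki, A. and Sayed, A. H. High-probability convergence guarantees of decentralized SGD. arXiv:2510.06141, 2025.

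Armacki, A., Cai, H., and Sayed, A. H. High-probability convergence in decentralized stochastic optimization with gradient tracking. arXiv:2605.00281, 2026a.

Armacki, A., Cai, H., and Sayed, A. H. Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping. arXiv:2610.10527, 2026b.

Ding, J., Lee, J. R., and Peres, Y. Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175, 2012.

Dirksen, S. Tail bounds via generic chaining. *Electronic Journal of Probability*, 20, 2015.

Eisenbaum, N., Kaspi, H., Marcus, M. B., Rosen, J., and Shi, Z. A Ray–Knight theorem for symmetric Markov processes. *Annals of Probability*, 28, 2000.

Hermon, J. and Sousi, P. Covering a graph with independent walks. Preprint, 2021.

Jadbabaie, A. and Olshevsky, A. Scaling laws for consensus protocols subject to noise. *IEEE Transactions on Automatic Control*, 64, 2019.

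Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. U. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times*. Second edition, AMS, 2017.

Li, X. and Orabona, F. A high probability analysis of adaptive SGD with momentum. *ICML Workshop on Beyond First-Order Methods in ML Systems*, 2020.

Lupu, T. From loop clusters and random interlacements to the free field. *Annals of Probability*, 44, 2016.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

Pu, S., Olshevsky, A., and Paschalidis, I. C. A sharp estimate on the transient time of distributed stochastic gradient descent. *IEEE Transactions on Automatic Control*, 67, 2022.

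Rivera, N., Sauerwald, T., and Sylvester, J. Multiple random walks on graphs: Mixing few to cover many. *Combinatorics, Probability and Computing*, 32, 2023.

Takezawa, Y., Koloskova, A., and Stich, S. U. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

Talagrand, M. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

Versini, L., Mangold, P., and Dieuleveut, A. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

Vogels, T., Hendrikx, H., and Jaggi, M. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

Zhai, A. Exponential concentration of cover times. *Electronic Journal of Probability*, 23, 2018.

---

# Appendix

## A Introduction

Section B states the known results we use, and Section C proves the technical lemmas. Section D sets up the analysis. Sections E and F prove the results for general and undirected networks.

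## B Useful Inequalities

**Proposition B.1.** *If $\mathbb Ez=0$ and $\mathbb Ee^{\|z\|^2}\le e$, then for every vector $v$ and $q\in[0,1/2]$,*

$$
\mathbb E\exp\big(2\langle v,z\rangle+q\|z\|^2\big)\le\exp\big(6\|v\|^2+q\big).
$$

*Proof.* We have $\mathbb Ee^{\langle v,z\rangle}\le e^{3\|v\|^2/4}$ for all $v$ (Li and Orabona, 2020; Armacki and Sayed, 2025, Lemma 3.2). Jensen's inequality gives $\mathbb Ee^{2q\|z\|^2}\le e^{2q}$. Combine the two by Cauchy–Schwarz. ∎

**Proposition B.2** (Gaussian vectors).

1. *If $X,Y$ are centered Gaussian and ${\rm Cov}\,X\preceq c^2\,{\rm Cov}\,Y$, then $\|X\|_{p,\ell}\le c\|Y\|_{p,\ell}$.*
2. *Let $X$ be Gaussian with any mean. Let $s$ be the largest standard deviation of $v(X)$ over linear functionals $v$ of dual norm at most one. For $\delta'\in[\delta/2,2\delta]$,*
$$
Q_{\delta'}(|X|_p)\asymp\|X\|_{p,\ell}\asymp\mathbb E|X|_p+s\sqrt\ell.
$$
3. *If $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, then $n\|X\|_{2,\ell}^2\asymp{\rm tr}\,\Sigma+\ell\|\Sigma\|$.*

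*Proof.* In part 1, $cY$ has the law of $X$ plus an independent centered vector, so Jensen's inequality applies.

For part 2, let $m=Q_{1/2}(|X|_p)$. Gaussian concentration gives $\|X\|_{p,\ell}\lesssim m+s\sqrt\ell$. Since $\delta'\le2e^{-2}<1/2$, we have $Q_{\delta'}\ge m$. The one-dimensional Gaussian tail of a maximizing functional gives $Q_{\delta'}\gtrsim s\sqrt\ell$. Markov's inequality gives $Q_{\delta'}\lesssim\|X\|_{p,\ell}$ and $m\le2\mathbb E|X|_p\le2\|X\|_{p,\ell}$.

Part 3 follows from $n\mathbb E|X|_2^2={\rm tr}\,\Sigma$ and $ns^2=\|\Sigma\|$. ∎

**Proposition B.3** (Talagrand, 1987, combined with Dirksen, 2015, Theorem 3.2). *Let $(\eta_i)_{i=0}^n$ be centered Gaussian with $\eta_0=0$, and let $d_{ij}^2=\mathbb E(\eta_i-\eta_j)^2$. Suppose real random variables satisfy $X_0=0$ and $\mathbb P(|X_i-X_j|>ud_{ij})\le2e^{-u^2/2}$ for all $i,j$ and $u>0$. Then for $q\ge1$,*

$$
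\big(\mathbb E\max_i|X_i|^q\big)^{1/q}\lesssim\mathbb E\max_i|\eta_i|+\sqrt q\,\max_id_{i0}.
$$

Next consider a finite connected network with symmetric conductances $c_{xy}$, loops allowed. Put $c_x=\sum_yc_{xy}$ and $\mathcal C=\sum_xc_x$. Its random walk moves from $x$ to $y$ with probability $c_{xy}/c_x$. Its free field $\gamma$, pinned by $\gamma_o=0$, has density proportional to $\exp\big(-\frac14\sum_{x,y}c_{xy}(\gamma_x-\gamma_y)^2\big)$.

Run the walk from $o$ with exponential holding times of mean one. The local time at $x$ is the time spent there divided by $c_x$. Let $\Lambda_x(s)$ be its value when the local time at $o$ reaches $s$.

**Proposition B.4** (Random walks and free fields).

1. *The expected commute time between $x$ and $y$ is $\mathcal C\,\mathbb E(\gamma_x-\gamma_y)^2$* (see Ding et al., 2012, equation (9) and Lemma 2.1).
2. *$t_{\rm cov}\asymp\mathcal C\,(\mathbb E\max_x\gamma_x)^2$* (Ding et al., 2012, Theorem 1.9 and Theorem (MM)).
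3. *For $\gamma$ independent of the walk, $(\Lambda_x(s)+\gamma_x^2/2)_x$ has the law of $((\gamma_x+\sqrt{2s})^2/2)_x$* (Eisenbaum et al., 2000).
4. *The vector $(\sqrt{2\Lambda_x(s)})_x$ is stochastically dominated by $(\max\{\gamma_x+\sqrt{2s},0\})_x$* (Lupu, 2016; Zhai, 2018, Theorem 3.1).

## C Technical Results

**Proof of Lemma 3.1.** By (A2), $h=g-\mu x$ equals $Hx$ for a symmetric matrix with $0\preceq H\preceq LI$. Hence $\langle h,x\rangle\ge\|h\|^2/L$. Put $c=1-\alpha\mu\in[1/2,1]$, so that $\alpha\le c/L$. The left side of the claim is

$$
\begin{aligned}
\|c(x-y)-\alpha h\|^2&=c^2\|x-y\|^2-2\alpha c\langle h,x\rangle+2\alpha c\langle h,y\rangle+\alpha^2\|h\|^2\\
&\le c^2\|x-y\|^2+\alpha c\big(2\|h\|\|y\|-\|h\|^2/L\big).
\end{aligned}
$$

The last bracket is at most $L\|y\|^2$. ∎

**Proof of Lemma 3.2.** We use a backward quadratic potential, as in risk-sensitive control. Put $\theta=1/(12\|\Sigma\|)$ and

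$$
\mathbf y_k=\sum_{j\le k}m_jz_j^\top,\qquad P_k=\Big(\theta^{-1}I-6\sum_{j>k}m_jm_j^\top\Big)^{-1},\qquad V_k={\rm tr}(\mathbf y_k^\top P_k\mathbf y_k).
$$

Then $0\prec P_k\preceq2\theta I$, and the Sherman–Morrison formula gives $P_{k-1}\succeq P_k+6P_km_km_k^\top P_k$. Let $q_k=m_k^\top P_km_k$, so that $q_k\le2\theta\|m_k\|^2\le1/6$. We have

$$
V_k={\rm tr}(\mathbf y_{k-1}^\top P_k\mathbf y_{k-1})+2\langle\mathbf y_{k-1}^\top P_km_k,z_k\rangle+q_k\|z_k\|^2.
$$

By Proposition B.1, the conditional expectation of $e^{V_k}$ is at most $e^{V_{k-1}+q_k}$. Since $V_0=0$, $V_N=\theta\|\mathbf y\|_F^2$ and $\sum_kq_k\le2\theta\,{\rm tr}\,\Sigma$, the first claim follows.

That claim gives $\mathbb P(\|\mathbf y\|_F^2>2\,{\rm tr}\,\Sigma+12\|\Sigma\|u)\le e^{-u}$. Hence $n\|\mathbf y\|_{2,\ell}^2\lesssim{\rm tr}\,\Sigma+\ell\|\Sigma\|$, and Proposition B.2(3) settles $p=2$.

For $p=\infty$, let $y_1,\dots,y_n$ be the rows of $\mathbf y$, and set $y_0=0$ and $\eta_0=0$. Apply the first claim to the single row $y_i-y_j$. It gives

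$$
\mathbb E\exp\big(\|y_i-y_j\|^2/(12d_{ij}^2)\big)\le2
$$

when $d_{ij}>0$, while $y_i=y_j$ when $d_{ij}=0$. So Proposition B.3 applies to $X_i=\|y_i\|/\sqrt6$. Take $q=2\ell$ and use Proposition B.2(2). ∎

**Lemma C.1.** *Let $\mathbf u$ be $\mathcal F$-measurable. Suppose $\mathbb E[\mathbf v\mid\mathcal F]=0$ and $\mathbb E[\exp(|\mathbf v|_2^2/s^2)\mid\mathcal F]\le e$. Then*

$$
\|\mathbf u+\mathbf v\|_{2,\ell}^2\le\|\mathbf u\|_{2,\ell}^2+7\ell s^2.
$$

*Proof.* Scale to $s=1$ and condition on $\mathcal F$. Put $x=|\mathbf u|_2^2$ and $\theta=\ell/(x+7\ell)\le1/7$. The norm $|\cdot|_2$ is Euclidean, so Proposition B.1 and $\theta x\le\ell$ give

$$
\mathbb Ee^{\theta|\mathbf u+\mathbf v|_2^2}\le e^{\theta x+6\theta^2x+\theta}\le e^{\theta(x+7\ell)}=e^\ell.
$$

Since $y^\ell\le(\ell/(e\theta))^\ell e^{\theta y}$ for $y\ge0$, the conditional mean of $|\mathbf u+\mathbf v|_2^{2\ell}$ is at most $(x+7\ell)^\ell$. Take expectations and apply Minkowski's inequality. ∎

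Under (A4), define $G_T=(I-W+I/T)^{-1}$. Let $\gamma_T\sim\mathcal N(0,G_T)$ and $\zeta\sim\mathcal N(0,Z)$.

**Lemma C.2.** *Let (A1) and (A4) hold, and let $T\ge1$.*

1. *$\sum_{k=0}^TW^{2k}\asymp G_T$ in the semidefinite order, and $\|\eta_T\|_{p,\ell}\asymp\sigma\|\gamma_T\|_{p,\ell}$.*
2. *$\|Z\|\le2t_{\rm mix}$ and $G_T\preceq TJ+Z$. If $T\ge2t_{\rm mix}$, then $G_T\succeq(TJ+Z)/2$.*
3. *$n\max_iZ_{ii}\le2t_{\rm hit}$ and $n\|\zeta\|_{\infty,\ell}^2\asymp t_{\rm cov}+\ell t_{\rm hit}$.*

*Proof.* (1) Each eigenvalue $\lambda_j$ lies in $[2w_0-1,1]$, so $1-\lambda_j^2\asymp1-\lambda_j$. Therefore

$$
\sum_{k=0}^T\lambda_j^{2k}\asymp\min\Big\{T,\frac1{1-\lambda_j^2}\Big\}\asymp\frac1{1-\lambda_j+1/T}.
$$

By Proposition B.2(1), $\|\eta_T\|_{p,\ell}\le\|\sigma\xi_0+\eta_T\|_{p,\ell}\asymp\sigma\|\gamma_T\|_{p,\ell}$. Also $\sigma\|W\xi_0\|_{p,\ell}\le\|\eta_T\|_{p,\ell}$. It remains to show that $\|\xi_0\|_{p,\ell}\lesssim\|W\xi_0\|_{p,\ell}$.

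For $p=2$, this follows from Proposition B.2(3), because ${\rm tr}\,W^2\ge nw_0^2$ and $\|W\|=1$. For $p=\infty$, let $i$ index the coordinate of $\xi_0$ of largest magnitude. Condition on all magnitudes and on the sign of that coordinate. Then $(W\xi_0)_i$ has conditional mean $w_{ii}(\xi_0)_i$. Jensen's inequality gives $\|W\xi_0\|_{\infty,\ell}\ge w_0\|\xi_0\|_{\infty,\ell}$.

(2) For $j\ge2$ we have $|\lambda_j|^{t_{\rm mix}}\le1/2$, so $1-\lambda_j\ge1-|\lambda_j|\ge1/(2t_{\rm mix})$. All three claims follow by comparing eigenvalues.

(3) The field $\zeta-\zeta_1\mathbf 1$ is the free field for the conductances $w_{ij}$, and here $\mathcal C=n$. Let $\rho=\max_{i,j}\mathbb E(\zeta_i-\zeta_j)^2$. Proposition B.4(1) gives $t_{\rm hit}\le n\rho\le2t_{\rm hit}$.

The coordinates of $\zeta$ sum to zero, so $\zeta_i=\frac1n\sum_j(\zeta_i-\zeta_j)$. Hence $\rho/4\le\max_iZ_{ii}\le\rho$. For the same reason, $\mathbb E\max_i\zeta_i\le\mathbb E|\zeta|_\infty\le2\mathbb E\max_i\zeta_i$. Now apply Propositions B.2(2) and B.4(2). ∎

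## D Analysis Setup

Put $\Psi_p(T)=\|\eta_T\|_{p,\ell}+\beta_p(T)$. This is non-decreasing in $T$. Splitting the sums into blocks of length $T$ shows that $\Psi_p(jT)\le j\Psi_p(T)$ for integers $j\ge1$. Consequently, for $M\ge T$,

$$
(T/M)^2\,\Phi_p(T)\le\Phi_p(M)\le4\Phi_p(T).\tag{8}
$$

For any schedule, define

$$
a_t=\mu\alpha_t,\qquad\pi_{s,t}=\prod_{k=s}^{t-1}(1-a_k),\qquad\omega_{s,t}=a_s\pi_{s+1,t}.
$$

Telescoping gives $\sum_{s<t}\omega_{s,t}=1-\pi_{1,t}$. The linear recursion $\mathbf y^{t+1}=W\big((1-a_t)\mathbf y^t-\alpha_t(\mathbf b+\mathbf z^t)\big)$, with $\mathbf y^1=0$, has the solution

$$
\mathbf y^t=-\frac1\mu\sum_{s<t}\omega_{s,t}W^{t-s}(\mathbf b+\mathbf z^s).\tag{9}
$$

On instance (4), $\mathbf e^t=\pi_{1,t}\mathbf e^1+\mathbf y^t$ is Gaussian. The scalar $\bar e^t=\frac1n\sum_i\langle e_i^t,\nu\rangle$ then satisfies $|\bar e^t|\le|\mathbf e^t|_p$ and

$$
\bar e^t\sim\mathcal N\Big(\pi_{1,t}R,\ \frac{\sigma^2v_t}{4\mu^2n}\Big),\qquad v_t=\sum_{s<t}\omega_{s,t}^2.\tag{10}
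$$

For the standard schedule, write $\tau_t=t+t_0\ge13$. Then $\alpha_t\le1/(2L)$, and

$$
\pi_{s,t}=\prod_{j=1}^6\frac{\tau_s-j}{\tau_t-j}\asymp\Big(\frac{\tau_s}{\tau_t}\Big)^6,\qquad\omega_{s,t}=\frac{6\prod_{j=1}^5(\tau_s-j)}{\prod_{j=1}^6(\tau_t-j)}\asymp\frac{\tau_s^5}{\tau_t^6}.\tag{11}
$$

In particular, $\omega_{s,t}$ increases with $s$. By (11), unrolling a recursion of non-negative numbers gives

$$
X_{t+1}\le(1-a_t)^2X_t+\frac{c_2}{\tau_t^2}+\frac{c_3}{\tau_t^3}\ \ (t<T)\quad\Longrightarrow\quad X_T\lesssim\Big(\frac{t_0}{\tau_T}\Big)^{12}X_1+\frac{c_2}{\tau_T}+\frac{c_3}{\tau_T^2}.\tag{12}
$$

## E Proofs for General Networks

**Proof of Lemma 3.3.** Put $S=T+M$, $A=\sum_{s=T}^{S-1}a_s\ge1/2$ and $m=\max_{T\le t\le S}\|\mathbf e^t\|_{p,\ell}$. By Proposition B.2(2), it suffices to show $\Psi_p(M)\lesssim\mu Mm$.

*Removing the damping.* For $t\ge T$, define

$$
\mathbf v^t=\sum_{s=T}^{\min(t,S)-1}a_sW^{t-s}(\mathbf b+\mathbf z^s).
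$$

For $T\le t\le S$, the update (2) gives

$$
\frac{\mathbf v^t}\mu=W^{t-T}\mathbf e^T-\mathbf e^t-\sum_{s=T}^{t-1}a_sW^{t-s}\mathbf e^s.
$$

For $t>S$, we have $\mathbf v^t=W^{t-S}\mathbf v^S$. Thus, for all $t\ge T$,

$$
\|\mathbf v^t\|_{p,\ell}\le\mu(2+A)m\le H,\qquad H:=5\mu Am.
$$

It follows that $|\mathbb E\mathbf v^t|_p\le H$ and $\|\mathbf v^t-\mathbb E\mathbf v^t\|_{p,\ell}\le2H$.

*The noise.* Let $\hat a_s=a_s$ for $T\le s<S$, and $\hat a_s=0$ otherwise. Using the same Gaussian vectors for every $t$, define

$$
X^t=\frac12\sum_{k\ge1}\hat a_{t-k}W^kD\xi_k.
$$

For each $t$, the matrix $X^t\nu^\top$ has the law of $\mathbf v^t-\mathbb E\mathbf v^t$. Hence $\|X^t\|_{p,\ell}\le2H$.

In the sum $\sum_{t=T+1}^{T+2M}X^t$, the coefficient of $W^kD\xi_k$ is exactly $A/2$ for every $k\le M$. By Proposition B.2(1), discarding the independent terms with $k>M$ cannot increase the norm. Therefore $\frac A2\|\eta_M\|_{p,\ell}\le4MH$, which gives $\|\eta_M\|_{p,\ell}\le40\mu Mm$.

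*The heterogeneity.* Let

$$
\mathbf u=\sum_{t=T+1}^S\mathbb E\mathbf v^t=\sum_{s=T}^{S-1}a_s\sum_{k=1}^{S-s}W^k\mathbf b.
$$

Then $|\mathbf u|_p\le MH$ and $(I-W)\mathbf u=AW\mathbf b-W\,\mathbb E\mathbf v^S$. Multiplying by $\sum_{k=0}^{j-1}W^k$ gives

$$
A\sum_{k=1}^jW^k\mathbf b=(I-W^j)\mathbf u+\sum_{k=1}^jW^k\,\mathbb E\mathbf v^S.
$$

For $j\le M$, the right side has norm at most $3MH$. Hence $\beta_p(M)\le15\mu Mm$. ∎

**Proof of Theorem 3.4.** *Upper bound.* In (9), the weights $k\mapsto\omega_{t-k,t}$ are non-negative, decreasing and $O(1/\tau_t)$. Summation by parts bounds the contribution of $\mathbf b$ by $O(\beta_p(t)/(\mu\tau_t))$.

For the noise, apply Lemma 3.2 to the vectors $z_j^s/\sigma_j$, with the $j$-th column of $\omega_{s,t}W^{t-s}D$ as coefficient. The corresponding covariance is $\preceq C\tau_t^{-2}\,{\rm Cov}\,\eta_t$. Thus, for $t\le T$,

$$
\|\mathbf y^t\|_{p,\ell}\lesssim\frac{\Psi_p(T)}{\mu\tau_t}.
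$$

Let $\mathbf h^t=\mathbf e^t-\mathbf y^t$, and let $\mathbf g^t$ have rows $\nabla f_i(x_i^t)-b_i$. Then $\mathbf h^{t+1}=W\big(\mathbf e^t-\alpha_t\mathbf g^t-(1-a_t)\mathbf y^t\big)$. Apply Lemma 3.1 to each row, and then Minkowski's inequality, to obtain

$$
\|\mathbf h^{t+1}\|_{p,\ell}^2\le(1-a_t)^2\|\mathbf h^t\|_{p,\ell}^2+\kappa a_t\|\mathbf y^t\|_{p,\ell}^2.
$$

By (12), $\|\mathbf h^T\|_{p,\ell}^2\lesssim R^2(t_0/T)^{12}+\kappa\Phi_p(T)$. The same bound holds for $\mathbf e^T=\mathbf h^T+\mathbf y^T$, and Markov's inequality completes this part.

*Lower bound.* Use instance (4), with $T\ge t_0$. Since $\sum_{t=T}^{2T-1}a_t\ge2$, Lemma 3.3 gives the term $\Phi_p(T)$. By (10) and (11), $\mathcal E_p(T)\ge\pi_{1,T}^2R^2\gtrsim R^2(t_0/T)^{12}$.

Finally, $\omega_{T-k,T}\gtrsim1/T$ for $k\le\lceil T/2\rceil$. Proposition B.2 therefore gives

$$
\mathcal E_p(T)\gtrsim\|\mathbf e^T-\mathbb E\mathbf e^T\|_{p,\ell}^2\gtrsim\frac{\|\eta_{\lceil T/2\rceil}\|_{p,\ell}^2}{\mu^2T^2}.
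$$

When $\mathbf b=0$, this is $\gtrsim\Phi_p(T)$ by (8). ∎

**Proof of Theorem 3.5.** Use instance (4). Since $\delta<1/2$, the guarantee at time $T$ and (10) give $\pi_{1,T}^2R^2\le Kr(T)$. Thus $|\pi_{1,T}|\le1/2$ and $\sum_{s<T}\omega_{s,T}\ge1/2$. By Cauchy–Schwarz, $v_T\ge1/(4T)$.

At any later time $S$ at which the guarantee holds, (10) and Proposition B.2(2) give $v_S\le C_1K/S$, for a universal $C_1\ge1$. Also $v_S\ge\pi_{T,S}^2v_T$. Hence

$$
\pi_{T,S}^2\le4C_1KT/S.
$$

Take $M=\lceil16C_1KT\rceil$ and $S=T+M$, and set $C=16C_1+2$, so that $S\le CKT$. Then $|\pi_{T,S}|\le1/2$. This forces $\sum_{t=T}^{S-1}a_t\ge1/2$, since otherwise $\pi_{T,S}\ge1-\sum_{t=T}^{S-1}a_t>1/2$.

Lemma 3.3 now gives $\Phi_p(M)\lesssim Kr(T)$. By (8), $\Phi_p(T)\le(M/T)^2\Phi_p(M)\lesssim K^3r(T)$. ∎

## F Proofs for Undirected Networks

**Proof of Theorem 3.6.** Give the users conductances $w_{ij}$, and join a new vertex $o$ to each user with conductance $1/T$. The free field pinned at $o$ has precision matrix $I-W+I/T$, so it is $\gamma_T$.

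An excursion from $o$ starts at a uniform user. At each step it ends with probability $1/(T+1)$ and otherwise follows $W$. Since $c_o=n/T$, the number of excursions before local time $s$ at $o$ is Poisson with mean $sn/T$. These are exactly the walkers in the definition of $N_\delta(T)$. The probability that they miss some user is $q(s)=\mathbb P(\min_i\Lambda_i(s)=0)$.

By Proposition B.4(4) and symmetry,

$$
q(s)\ge\mathbb P\big(\min_i(\gamma_T)_i\le-\sqrt{2s}\big)\ge\tfrac12\,\mathbb P\big(|\gamma_T|_\infty^2\ge2s\big).
$$

For the other direction, use Proposition B.4(3). If some user is missed and $|\gamma_T|_\infty^2<s/2$, the first vector in that identity has a coordinate below $s/4$. The second vector can have such a coordinate only if $|\gamma_T|_\infty^2>s/2$. Hence

$$
q(s)\le2\,\mathbb P\big(|\gamma_T|_\infty^2\ge s/2\big).
$$

The two bounds give

$$
\tfrac12Q_{2\delta}\big(|\gamma_T|_\infty^2\big)\le\frac{T\,N_\delta(T)}n\le2Q_{\delta/2}\big(|\gamma_T|_\infty^2\big).
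$$

By Proposition B.2(2) and Lemma C.2(1), $\|\eta_T\|_{\infty,\ell}^2\asymp\sigma^2TN_\delta(T)/n$. This proves (5). Similarly, $n\|\gamma_T\|_{2,\ell}^2\asymp{\rm tr}\,G_T+\ell T$ proves (6).

For the last claim, note that $TJ+Z$ is the covariance of $\sqrt{T/n}\,g\mathbf 1+\zeta$, where $g$ is an independent standard Gaussian. Lemma C.2 and Proposition B.2 therefore give

$$
n\|\gamma_T\|_{\infty,\ell}^2\lesssim\ell T+t_{\rm cov}+\ell t_{\rm hit},\qquad n\|\gamma_T\|_{2,\ell}^2\lesssim\ell T+t_{\rm av},
$$

with the reverse inequalities for $T\ge2t_{\rm mix}$.

Since $J\mathbf b=0$, we have $\sum_{k=1}^jW^k\mathbf b=(I-W^j)WZ\mathbf b$. Thus $\beta_p(T)\le2|WZ\mathbf b|_p$. The matrix $W^{t_{\rm mix}}-J$ has operator norm at most $1/2$ for both values of $p$. Taking $j=t_{\rm mix}$ gives $\beta_p(T)\ge\frac12|WZ\mathbf b|_p$ for $T\ge t_{\rm mix}$. Substituting into the definition of $\Phi_p$ completes the proof. ∎

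**Proof of Corollary 3.7.** Part 1 follows from Theorems 3.4 and 3.6. For part 2, the hypotheses also hold at $T'=\max\{T,2t_{\rm mix}\}$. Theorems 3.5 and 3.6 then give $r(T')\,T_p/T'\lesssim\Phi_p(T')\lesssim K^3r(T')$. ∎

**Proof of Theorem 3.8, upper bound.** Let $\rho_t^2$ be the right side of (7) with $\tau_t$ in place of $T$. We show that

$$
\|\mathbf e^t\|_{\infty,\ell}\lesssim\rho_t\qquad\text{for all }t\ge1.\tag{13}
$$

Let $\tilde{\mathbf y}^t=(I-J)\mathbf y^t$. Comparing eigenvalues gives $\sum_{k\ge1}(W-J)^{2k}\preceq Z/(2w_0)$. By (9), Lemma 3.2, Proposition B.2 and Lemma C.2,

$$
\|\tilde{\mathbf y}^t\|_{2,\ell}^2\lesssim\frac{\sigma^2(t_{\rm av}+\ell t_{\rm mix})}{\mu^2n\tau_t^2},\qquad\|\tilde{\mathbf y}^t\|_{\infty,\ell}^2\lesssim\frac{\sigma^2(t_{\rm cov}+\ell t_{\rm hit})}{\mu^2n\tau_t^2}\le\rho_t^2.
$$

Now put $\mathbf h^t=\mathbf e^t-\tilde{\mathbf y}^t$, and let $\mathbf g^t$ have rows $\nabla f_i(x_i^t)$. Then

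$$
\mathbf h^{t+1}=W\big(\mathbf e^t-\alpha_t\mathbf g^t-(1-a_t)\tilde{\mathbf y}^t\big)-\alpha_tJ\mathbf z^t.\tag{14}
$$

*The network average.* Apply (3), conditionally on the past, to the single row $\frac1n\sum_iz_i^t$. It shows that $J\mathbf z^t$ satisfies the hypothesis of Lemma C.1 with $s^2=12\sigma^2/n$. Lemmas 3.1 and C.1 give

$$
\|\mathbf h^{t+1}\|_{2,\ell}^2\le(1-a_t)^2\|\mathbf h^t\|_{2,\ell}^2+\kappa a_t\|\tilde{\mathbf y}^t\|_{2,\ell}^2+\frac{84\ell\alpha_t^2\sigma^2}n.
$$

By (12) and $\kappa t_{\rm mix}\le\tau_t$, we obtain $\|J\mathbf h^t\|_{\infty,\ell}\le\|\mathbf h^t\|_{2,\ell}\lesssim\rho_t$.

*The remaining disagreement.* Put $\tilde{\mathbf h}^t=(I-J)\mathbf h^t$ and $d_t=\|\tilde{\mathbf h}^t\|_{\infty,\ell}$, so $d_1=0$. By (14),

$$
\tilde{\mathbf h}^{t+1}=(W-J)\big(\tilde{\mathbf h}^t-\alpha_t\mathbf g^t+a_t\tilde{\mathbf y}^t\big).
$$

We have $|\mathbf g^t|_\infty\le L|\mathbf e^t|_\infty$ and $\mathbf e^t=J\mathbf h^t+\tilde{\mathbf y}^t+\tilde{\mathbf h}^t$. The operator norm of $(W-J)^k$ for $|\cdot|_\infty$ is at most $4\cdot2^{-k/t_{\rm mix}}$. Hence, for a constant $C_2$,

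$$
d_t\le\frac{24\kappa}{t_0}\sum_{s<t}2^{-(t-s)/t_{\rm mix}}\,(d_s+C_2\rho_s).
$$

Moreover, $\rho_s/\rho_t\le(\tau_t/\tau_s)^6\le e^{6(t-s)/t_0}\le2^{(t-s)/(2t_{\rm mix})}$. If $d_s\le C_2\rho_s$ for all $s<t$, it follows that

$$
d_t\le\frac{48\kappa}{t_0}\cdot\frac{2t_{\rm mix}}{\log2}\,C_2\rho_t\le C_2\rho_t.
$$

Induction proves (13), and Markov's inequality gives the upper bound in (7). ∎

**Proof of Theorem 3.8, lower bound.** Theorems 3.4 and 3.6 give every term in (7) except

$$
\Gamma^2=\frac{\sigma^2\kappa t_{\rm av}}{\mu^2nT^2}.
$$

We may therefore assume that $\Gamma^2$ is at least twice the sum of the other terms. Then $\kappa t_{\rm av}\ge4t_{\rm hit}$. This implies $\kappa\ge4$ and, by Lemma C.2(3), $nZ_{ii}\le\kappa t_{\rm av}$. By (13), every instance in the class satisfies

$$
\mathbb E|\mathbf e^t|_\infty\lesssim\Gamma\qquad(T/2\le t\le T).\tag{15}
$$

*The instance.* For $\theta\in(0,1]$ and $\iota>0$ to be chosen, put

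$$
\epsilon_i=\theta\sqrt{\frac{nZ_{ii}}{\kappa t_{\rm av}}}\le1,\qquad\text{so that}\qquad\frac1n\sum_i\epsilon_i^2=\frac{\theta^2}\kappa.
$$

Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi''(y)=\min\{1,\max\{y,0\}/\iota\}$. Its derivative $\phi=\psi'$ is non-negative, non-decreasing and $1$-Lipschitz, with $\phi(y)\ge y-\iota$. Writing $u,v$ for the first two coordinates of $x$, define

$$
f_i(x)=\frac\mu2\|x\|^2+\frac L4\Big(\frac{v^2}2-\psi(v)+\psi(v-\epsilon_iu)\Big).
$$

The Hessian lies between $\mu I$ and $(\mu+3L/4)I\preceq LI$, and $\nabla f_i(0)=0$. Start at $x^1=0$. Add independent $\mathcal N(0,\sigma^2/4)$ noise to the $v$-coordinate only, and write $z^t\in\mathbb R^n$ for it.

*Comparison with a linear recursion.* With $L'=\mu+L/4\le L$, we have

$$
\partial_uf_i=\mu u-\frac L4\epsilon_i\phi(v-\epsilon_iu),\qquad\partial_vf_i=L'v+\frac L4\big(\phi(v-\epsilon_iu)-\phi(v)\big).
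$$

The first formula shows by induction that $u_i^t\ge0$. The second then gives $\partial_vf_i\le L'v$ along the trajectory. Since $W$ has non-negative entries and $\alpha_tL'\le1$, another induction gives $v_i^t\ge y_i^t$, where

$$
y^{t+1}=W\big((1-\alpha_tL')y^t-\alpha_tz^t\big),\qquad y^1=0.
$$

Let $T/2\le t\le T$ and $m=2t_{\rm mix}<t$. Each of the $m$ steps preceding $t$ has size at least $3/(\mu T)$. The product of their damping factors is at least $1-6\kappa m/t_0\ge1/2$. Thus

$$
{\rm Var}(y_i^t)\gtrsim\frac{\sigma^2}{\mu^2T^2}\sum_{k=1}^m(W^{2k})_{ii}\gtrsim\frac{\sigma^2Z_{ii}}{\mu^2T^2}.
$$

The last step uses $(W^2)_{ii}\ge w_0^2$ to restore the term $k=0$, followed by parts 1 and 2 of Lemma C.2. So $y_i^t$ is a centered Gaussian with standard deviation at least $s_i=c\sigma\sqrt{Z_{ii}}/(\mu T)$, for a constant $c>0$.

Choose $\iota=\min_is_i/8>0$. The event $y_i^t\ge s_i/4$ has probability at least $0.4$, and on it $\phi(y_i^t)\ge s_i/8$.

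*The drift.* The network average of the first coordinate is

$$
\bar u^T=\frac\kappa{4n}\sum_{t<T}\omega_{t,T}\sum_i\epsilon_i\,\phi(v_i^t-\epsilon_iu_i^t).
$$

Discard the non-negative terms with $t<T/2$, and use $\phi(v_i^t-\epsilon_iu_i^t)\ge\phi(y_i^t)-\epsilon_i|\mathbf e^t|_\infty$. This gives $\bar u^T\ge S_1-S_2$, where

$$
S_1=\frac\kappa{4n}\sum_{T/2\le t<T}\omega_{t,T}\sum_i\epsilon_i\phi(y_i^t),\qquad S_2=\frac{\theta^2}4\sum_{T/2\le t<T}\omega_{t,T}|\mathbf e^t|_\infty.
$$

By (11), the weights $\omega_{t,T}$ in these sums have total of order one. Also $\frac\kappa n\sum_i\epsilon_is_i=c\theta\Gamma$.

Let $F\in[0,1]$ be the fraction of pairs $(t,i)$ with $y_i^t\ge s_i/4$, weighted by $\omega_{t,T}\epsilon_is_i$. Then $S_1\gtrsim F\theta\Gamma$. Since $\mathbb EF\ge0.4$, we have $\mathbb P(F\ge0.1)\ge1/3$. By (15) and Markov's inequality, $S_2\lesssim\theta^2\Gamma$ with probability at least $0.9$.

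Hence, with probability at least $1/3-1/10>e^{-2}\ge\delta$,

$$
|\mathbf e^T|_\infty\ge\bar u^T\ge(c'\theta-C'\theta^2)\,\Gamma,
$$

where $0<c'\le C'$ depend only on $w_0$. Taking $\theta=c'/(2C')$ gives $\mathcal E_\infty(T)\gtrsim\Gamma^2$. ∎
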